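# Graph Neural Networks (with Partial Whitening) Have Two Critical Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The representations of Graph Neural Networks (GNNs) collapse as layers are added. Weight Reparameterization (WeightRep) counters this by multiplying the features of each layer by a power $\Sigma^p$ of their covariance, with no gradient through $\Sigma^p$. However, its guarantee at all depths needs full whitening, $p=-1/2$, whereas it performs best at $p=-0.2$ and $p=-0.3$. In this paper, we ask what the exponent controls. We show that an infinitely deep linear GNN with orthogonal weights computes a diffusion map of finite time $t=-(1+2p)/(2p)$. For Gaussian weights, we find a phase transition at $\mathbf{p=-1/4}$. On either side of it, we determine the limiting condition number up to a factor that depends on neither the graph nor the width. On sparse graphs, infinitely many layers have the same spectral profile as a single layer below this exponent, and a polynomially worse one above it. The backward pass has a second transition: omitting the gradient of $\Sigma^p$ in a layer gives a descent direction for every input and loss if and only if $\mathbf{p\ge-1/3}$.

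**Keywords:** Graph neural networks, Oversmoothing, Whitening, Random matrices.

## 1. Introduction

Message-passing GNNs alternate between averaging over neighbors and multiplying by a weight matrix (Kipf and Welling, 2017). Both operations destroy rank when repeated. Averaging leads to oversmoothing (Li et al., 2018; Oono and Suzuki, 2020), and a long product of random weights is nearly of rank one. Zhuo et al. (2024) showed that suitable weights avoid this collapse. To maintain such weights they introduced WeightRep, which replaces the features $\hat X$ of each layer by $\hat X(\hat X^\top\hat X)^p$.

Their theory and their experiments concern different exponents. At $p=-1/2$ the features are orthonormal, so collapse is excluded by construction. For the milder exponents that work best, they prove that one application of WeightRep raises the effective rank. This leaves open whether the gain survives the following layers. Moreover, the factor $(\hat X^\top\hat X)^p$ is not differentiated during training, and the effect of this shortcut is not analyzed. We therefore ask: *how much whitening does a deep GNN need, and how much can it tolerate?*

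One might expect a smooth trade-off in $p$. Instead, each half of the question has a sharp threshold. Our contributions are:

- We identify the exponent with an effective depth $t$. With well-conditioned weights, infinitely many layers smooth the leading graph frequencies as much as $t$ propagation steps.
- With Gaussian weights, we give a two-sided formula for the limiting condition number in terms of the graph spectrum. It changes form at $p=-1/4$. On sparse graphs we also determine every singular value, including a logarithmic correction at the critical point.
- We prove that the gradientless backward pass of a layer is always a descent direction exactly when $p\ge-1/3$. For smaller $p$, we find the exact condition number at which this fails.

## 2. Related Work

**Oversmoothing and Rank Collapse.** Roth and Liebig (2023) traced oversmoothing to a loss of rank, and Zhang et al. (2025) argued that it should be measured through rank. The closest results to ours are those of Zhuo et al. (2024) and Scholkemper et al. (2025). The latter prove that linear GNNs with BatchNorm avoid complete collapse and approach a leading eigenspace of the centered aggregation operator. The same subspace iteration appears in our first step. Our subject is the distribution of the representation inside that subspace.

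**Normalization and Whitening.** Daneshmand et al. (2020) viewed a deep random linear network as a Markov chain and proved that BatchNorm keeps its rank at least of order the square root of the width. We adopt the Markov chain view. Weng et al. (2024) studied powers of the covariance, applied once to a self-supervised embedding. Ioffe and Szegedy (2015) and Xu et al. (2019) observed that leaving normalization statistics out of the gradient can harm training. We know of no earlier threshold in the exponent for either pass.

**Random Matrices.** The singular values of one square Gaussian matrix are well understood (Szarek, 1991; Wei, 2017). Letwin and Polavarapu (2026) estimate the smallest singular value of a fixed matrix times a random one, which corresponds to the case $m=1$ of our Lemma 10. In our problem the first factor is the stationary state of the network and is itself unknown. The resulting chain is a special case of the Wishart volatility process of Philipov and Glickman (2006). We are not aware of previous estimates of its stationary spectrum that are uniform in the dimension.

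## 3. Preliminaries

### 3.1. Notations and Assumption

Consider a connected graph with $N$ nodes, self-loops, adjacency matrix $A$, degree matrix $D$ and features $X\in\mathbb R^{N\times d}$, where $2\le d\le N$. The aggregation operator $P$ is symmetric with eigenvalues $1=\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_N|$. The main example is $P=D^{-1/2}AD^{-1/2}$. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, and let $U\in\mathbb R^{N\times d}$ hold the corresponding orthonormal eigenvectors. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order.

**Assumption 1** *The matrix $U^\top X$ is invertible, and $|\lambda_d|>|\lambda_{d+1}|$, where $\lambda_{N+1}=0$.*

The first condition holds for almost every $X$. The second makes the leading eigenspace well defined.

### 3.2. Graph Neural Networks with WeightRep

As in the theory of Zhuo et al. (2024), the activation is linear:
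$$X^{(k+1)}=\Phi\big(PX^{(k)}W^{(k)}\big),\qquad \Phi(Z)=Z(Z^\top Z)^p,\qquad X^{(0)}=X,\tag{1}$$
with $W^{(k)}\in\mathbb R^{d\times d}$. We omit the small ridge term used in the implementation. Unless stated otherwise, $-1/2<p<0$. Put
$$\alpha=1+2p\in(0,1),\qquad t=\frac{\alpha}{1-\alpha}.$$
Then $\alpha(1+t)=t$ and $(1-\alpha)(1+t)=1$. The map $\Phi$ keeps the singular vectors of its argument and raises the singular values to the power $\alpha$.

### 3.3. Metrics for Dimensional Collapse

For a matrix with singular values $\sigma_1\ge\dots\ge\sigma_d>0$, the condition number is $\kappa=\sigma_1/\sigma_d$. The effective rank $\mathrm{Erank}$ is the exponential of the entropy of $(\sigma_i/\sum_j\sigma_j)_i$ (Roy and Vetterli, 2007). Rescaling a weight matrix only rescales the later representations, so it changes neither metric.

Throughout, $C$ and $c$ denote positive constants that **depend only on $p$**.

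**Definition 1** *For a positive random variable $\xi$ and a number $a>0$, write $\xi\lesssim a$ if $\mathbb E\log_+(\xi/a)\le C$, and $\xi\approx a$ if $\mathbb E|\log(\xi/a)|\le C$.*

Thus $\xi\approx a$ implies that $\xi$ is within a factor $e^{C/\delta}$ of $a$ with probability at least $1-\delta$.

## 4. Revisiting WeightRep from a Depth Perspective

In this section, we work under Assumption 1 and let the depth tend to infinity. We treat well-conditioned weights first and random weights second. All proofs are in Appendix A.

### 4.1. Infinite Depth with Well-Conditioned Weights

**Proposition 2** *Suppose the singular values of every $W^{(k)}$ lie in $[1,\kappa_0]$. Then the sequence $X^{(k)}X^{(k)\top}$ is bounded, and each of its limit points $\mathcal K$ satisfies*
$$U|\Lambda|^{2t}U^\top\preceq\mathcal K\preceq\kappa_0^{2t}\,U|\Lambda|^{2t}U^\top.$$

For orthogonal weights, the representation therefore converges, up to a rotation of the channels, to $U|\Lambda|^t$. This is the symmetric form of the diffusion map at time $t$ (Coifman and Lafon, 2006). At $p=-0.2$, for example, an infinitely deep network performs one and a half steps of smoothing on the leading $d$ frequencies. The proof uses a contraction argument that goes back to Bushell (1974).

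### 4.2. Infinite Depth with Random Weights

Now let all entries of all weights be independent standard Gaussians. Up to scale, this covers Gaussian Xavier and Kaiming initialization.

**Proposition 3** *There is a random positive definite $d\times d$ matrix $K$, whose law depends only on $\Lambda$ and $p$, such that $X^{(k)}X^{(k)\top}\to UKU^\top$ in distribution.*

We call $X^{(\infty)}=UK^{1/2}$ the infinite-depth representation. A Gaussian weight has condition number of order $d$, so Proposition 2 suggests a condition number of order $(d/|\lambda_d|)^t$. Our main theorem shows that the true order is smaller and has two different forms.

**Theorem 4** *The infinite-depth representation satisfies*
$$\kappa(X^{(\infty)})\approx\begin{cases}\displaystyle d^{t/2}\Big(\sum_{i=1}^d|\lambda_i|^{-r}\Big)^{t/r},\quad r=\frac{-2}{1+4p},& -\tfrac12<p<-\tfrac14,\\[3mm] d^{t/2}\,|\lambda_d|^{-t},&-\tfrac14<p<0.\end{cases}\tag{2}$$

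The graph enters through one $\ell^r$ norm of its inverse eigenvalues. As $p$ increases from $-1/2$ to $-1/4$, the index $r$ increases from $2$ to $\infty$, and it then stays at $\infty$. For instance, suppose $|\lambda_1|,\dots,|\lambda_{d-1}|$ are of order one and $|\lambda_d|$ is small. For $p>-1/4$, this eigenvalue always costs a factor $|\lambda_d|^{-t}$. For $p<-1/4$, it costs only a constant until it drops below $d^{-1/r}$.

The transition affects the whole spectrum. For $0<x\le1$, define
$$\psi(x)=\begin{cases}x^{\alpha},&p<-1/4,\\ \sqrt{x/\log(e/x)},&p=-1/4,\\ x^{t/2},&p>-1/4.\end{cases}$$

**Theorem 5** *For every $1\le m\le d$, the singular values of $X^{(\infty)}$ satisfy*
$$\mathbb E\,\Big|\log\frac{\sigma_{d+1-m}}{\sigma_1}-\log\psi\Big(\frac md\Big)\Big|\le C+t\log\frac1{|\lambda_d|}.$$

**Corollary 6** *We have $\mathbb E\log\mathrm{Erank}(X^{(\infty)})\ge\log(|\lambda_d|^td)-C$. Moreover, let $P=D^{-1/2}AD^{-1/2}$ for an unweighted graph of average degree $\bar D$, and let $d\le N/(2\bar D)$. Then, with constants that depend only on $p$ and $\bar D$,*
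$$\mathrm{Erank}(X^{(\infty)})\approx d,\qquad\kappa(X^{(\infty)})\approx\begin{cases}d^{\alpha},&p<-1/4,\\ \sqrt{d\log d},&p=-1/4,\\ d^{t/2},&p>-1/4.\end{cases}$$

**The Cost of Depth.** The $m$-th smallest singular value of a square Gaussian matrix $W$ is of order $m/\sqrt d$ (Szarek, 1991). Hence a single layer with white input and no graph, $\Phi(W)$, already has the profile $x^\alpha$. On sparse graphs with $p<-1/4$, all further layers together cost only a constant factor. For $p>-1/4$ we have $t/2>\alpha$, so depth changes the power law.

**Remark.** Here is the intuition for the threshold. After one layer, the inverse covariance has eigenvalues proportional to $m^{-2\alpha}$. The smallest singular value of the next layer is governed by their sum. If $\alpha<1/2$, the sum is dominated by the bulk, and the weakest directions are forgotten. If $\alpha>1/2$, it is dominated by its first few terms, and the damage accumulates.

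## 5. Training with Gradientless WeightRep

Section 4 favors strong whitening. We now show that the backward pass limits it.

Fix $\hat X$ of full column rank, let $\Sigma=\hat X^\top\hat X$, and let $G$ be the gradient of a loss at the output $\Phi(\hat X)$. The exact gradient at $\hat X$ and the gradientless one are
$$\nabla=\mathrm D\Phi(\hat X)^*[G],\qquad\tilde\nabla=G\Sigma^p.$$
A small step along $-\tilde\nabla$ lowers the loss if $\langle\nabla,\tilde\nabla\rangle>0$, and raises it if $\langle\nabla,\tilde\nabla\rangle<0$.

**Theorem 7** *Let $-1/2\le p<0$.*

*(a) If $p\ge-1/3$, then $\langle\nabla,\tilde\nabla\rangle>0$ for every $\hat X$ and every $G\ne0$.*

*(b) If $p<-1/3$, let $\kappa_*=e^{\theta_*}$, where $\theta_*$ is the largest root of*
$$\sinh(2|p|\theta)=2\sinh((1+p)\theta).$$
*Then $\langle\nabla,\tilde\nabla\rangle\ge0$ for all $G$ if and only if $\kappa(\hat X)\le\kappa_*$. If $\kappa(\hat X)>\kappa_*$, there is a strongly convex quadratic loss, minimized at $\Phi(\hat X)$, for which $\hat X$ is a linearly unstable equilibrium of the flow along $-\tilde\nabla$.*

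Deep random networks do enter the region in (b). For $-1/2<p<-1/3$, Theorem 4 shows that the input of a deep WeightRep layer has condition number at least of order $(d^{1/2+1/r})^{1+t}=d$. It therefore exceeds $\kappa_*$ with probability tending to one as $d\to\infty$, uniformly over graphs.

**Remark.** Theorem 7 concerns the signal passed backward through one WeightRep operation. It also applies to the weight gradient of a layer with white input $Z$, because $\Phi(ZW)=Z\Phi(W)$ when $Z^\top Z=I$. It does not assert descent for weights with non-white inputs, or through a stack of such operations.

## 6. Comparison with Reported Experiments

Table 1 evaluates our results at the four exponents tested by Zhuo et al. (2024). We ran no new experiments.

**Table 1:** Behavior of WeightRep at the tested exponents.

| Exponent $p$ | $-0.2$ | $-0.3$ | $-0.4$ | $-0.5$ |
|---|---|---|---|---|
| Effective depth $t$ | $3/2$ | $2/3$ | $1/4$ | $0$ |
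| Order of $\kappa$, one layer | $d^{0.6}$ | $d^{0.4}$ | $d^{0.2}$ | $1$ |
| Order of $\kappa$, infinite depth on sparse graphs | $d^{0.75}$ | $d^{0.4}$ | $d^{0.2}$ | $1$ |
| Largest $\kappa(\hat X)$ at which no loss gives ascent | $\infty$ | $\infty$ | about $30$ | $1$ |

They report that $p=-0.2$ and $p=-0.3$ usually perform best. These are exactly the tested values above $-1/3$. This agrees with Theorem 7, although it does not establish the cause of their observation. The range $-1/3\le p<-1/4$ is the one in which depth costs only a constant and the gradientless direction always descends.

## 7. Conclusions

We asked what the exponent of WeightRep controls. It sets an effective depth, decides at $p=-1/4$ whether the damage from random weights accumulates, and decides at $p=-1/3$ whether a layer's gradientless direction can point uphill. Our forward results are limited to linear activations and symmetric aggregation, and their constants are not uniform in $p$. At $p=-1/4$ itself, we determine the dependence on the graph only up to a factor $|\lambda_d|^{\pm1}$. Whether the forward transition survives a nonlinear activation remains open.

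## Appendix A. Proofs

We repeatedly use the Löwner–Heinz inequality: $0\preceq Y\preceq Y'$ implies $Y^\alpha\preceq Y'^\alpha$ (Bhatia, 1997, Chapter V). We also use $\mathbb E\|W\|\le2\sqrt d$ for a standard Gaussian matrix with at most $d$ rows and $d$ columns.

### A.1. Proof of Proposition 2

Let $U_\perp,\Lambda_\perp$ collect the remaining eigenpairs of $P$, and write $X(U^\top X)^{-1}=U+U_\perp Y$. Each layer multiplies by $P$ on the left and by an invertible matrix on the right. So $X^{(k)}$ has rank $d$ and the same column space as
$$F_k=U+U_\perp\Lambda_\perp^kY\Lambda^{-k}.$$
By Assumption 1, $F_k\to U$. The orthonormal bases $Q_k=F_k(F_k^\top F_k)^{-1/2}$ also tend to $U$, and $PQ_k=Q_{k+1}R_k$ with invertible $R_k=Q_{k+1}^\top PQ_k\to\Lambda$. These matrices do not depend on the weights.

Write $X^{(k)}=Q_kK_k^{1/2}O_k$ with $K_k\succ0$ and $O_k$ orthogonal. Then $X^{(k)}X^{(k)\top}=Q_kK_kQ_k^\top$, and (1) becomes
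$$K_{k+1}=\big(R_kK_k^{1/2}O_kW^{(k)}W^{(k)\top}O_k^\top K_k^{1/2}R_k^\top\big)^\alpha.\tag{3}$$

The matrix $K_*=|\Lambda|^{2t}$ satisfies $(\Lambda K_*\Lambda)^\alpha=K_*$. Choose $\epsilon_k\to0$ with
$$e^{-\epsilon_k}\Lambda K_*\Lambda\preceq R_kK_*R_k^\top\preceq e^{\epsilon_k}\Lambda K_*\Lambda.$$
Let $a_k,b_k>0$ be the best constants in $a_kK_*\preceq K_k\preceq b_kK_*$. By (3) and Löwner–Heinz,
$$a_{k+1}\ge(e^{-\epsilon_k}a_k)^\alpha,\qquad b_{k+1}\le(e^{\epsilon_k}\kappa_0^2b_k)^\alpha.$$
Hence $\liminf a_k\ge1$ and $\limsup b_k\le\kappa_0^{2t}$. ∎

### A.2. Proof of Proposition 3

For invertible $R$, let $\mathcal T_R(K,\cdot)$ be the law of $H^\alpha$, where $H$ is Wishart with $d$ degrees of freedom and scale $RKR^\top$. By (3) and rotation invariance, $(K_k)$ is a Markov chain with kernels $\mathcal T_{R_k}$.

The function $\mathcal V(K)=\|\log K\|$ has compact sublevel sets. Bounding the extreme singular values of a product gives
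$$\mathcal T_R\mathcal V\le\alpha\mathcal V+\alpha\|\log RR^\top\|+\alpha\,\mathbb E\|\log WW^\top\|,\tag{4}$$
and the last expectation is finite. The Wishart density is positive and jointly continuous in its argument and its scale. Therefore, on each sublevel set of $\mathcal V$, the measures $\mathcal T_\Lambda(K,\cdot)$ dominate a common nonzero measure.

Harris' theorem (Hairer and Mattingly, 2011) states that such a drift condition and minorization give a unique invariant law $\pi_\Lambda$ with
$$\int\mathcal V\,d\pi_\Lambda<\infty,\qquad\|\mathcal T_\Lambda^n(K,\cdot)-\pi_\Lambda\|_{TV}\le A_0\gamma_0^n(1+\mathcal V(K)).$$
Here $A_0<\infty$ and $\gamma_0<1$ may depend on $\Lambda$. The same holds with $I$ in place of $\Lambda$.

Let $\mu_k$ be the law of $K_k$. By (4), $v=\sup_k\int\mathcal V\,d\mu_k<\infty$, so $(\mu_k)$ is tight. By Scheffé's lemma, $\mathcal T_{R_k}(K,\cdot)\to\mathcal T_\Lambda(K,\cdot)$ in total variation, uniformly on compact sets. Hence $\|\mu_{k+n}-\mu_k\mathcal T_\Lambda^n\|_{TV}\to0$ for each fixed $n$. It follows that $\limsup_k\|\mu_k-\pi_\Lambda\|_{TV}\le A_0\gamma_0^n(1+v)$ for every $n$. Thus $\mu_k\to\pi_\Lambda$, and $Q_k\to U$ completes the proof. ∎

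### A.3. Estimates for One Random Layer

Fix $\Gamma\succ0$ and let $H=\Gamma^{1/2}WW^\top\Gamma^{1/2}$, with $W$ a standard $d\times d$ Gaussian matrix. Denote the eigenvalues of $H$ by $\eta_1\le\dots\le\eta_d$ and those of $\Gamma^{-1}$ by $\beta_1\ge\dots\ge\beta_d$. Put
$$T_j=\sum_{i\ge j}\beta_i,\qquad T=T_1.$$
By rotation invariance, in this subsection we may work in a basis where $\Gamma^{-1}=B=\mathrm{diag}(\beta_i)$. For $y>0$, let
$$M=y(H+yI)^{-1},\qquad h_i=\mathbb EM_{ii},\qquad S_j=\sum_{i\ge j}M_{ii}.$$
Changing the signs of rows of $W$ shows that $\mathbb EM=\mathrm{diag}(h_i)$.

**Lemma 8** *For all $y>0$ and $1\le j\le d$:*

*(a) $\mathbb E[S_j(S_j-2)_+]\le yT_j$;*

*(b) $\mathbb ES_j\le6\sqrt{yT_j}$;*

*(c) $h_j\le6\beta_j\sqrt{y/T_j}$;*

*(d) $1-h_j\le(1+6\sqrt{yT})/(y\beta_j)$.*

**Proof** We use the standard leave-one-out method (Bai and Silverstein, 2010). Let $w_i^\top$ be the rows of $W$, and let
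$$L_i=y\Big(yI+\sum_{l\ne i}\beta_l^{-1}w_lw_l^\top\Big)^{-1}.$$
Then $0\prec L_i\preceq I$, and $L_i$ is independent of $w_i$. Moreover,
$$M_{ii}=\frac{y\beta_i}{y\beta_i+w_i^\top L_iw_i},\qquad S_1\le\mathrm{Tr}\,L_i\le S_1+1.\tag{5}$$
The identity is the Schur complement formula. For the inequalities, restoring the term $l=i$ lowers $L_i$ by a positive semidefinite rank-one matrix of norm at most one. The result has the same spectrum as $M$, because $W$ is square.

(a) For $0\le x\le1$ we have $1+2sx\ge(1+2s)^x$. So, if $\mathrm{Tr}\,L_i>2$,
$$\mathbb E\Big[\frac1{w_i^\top L_iw_i}\,\Big|\,L_i\Big]=\int_0^\infty\det(I+2sL_i)^{-1/2}ds\le\int_0^\infty(1+2s)^{-\mathrm{Tr}L_i/2}ds=\frac1{\mathrm{Tr}\,L_i-2}.$$
With (5), this gives $\mathbb E[M_{ii}(S_1-2)_+]\le y\beta_i$. Sum over $i\ge j$ and use $S_j\le S_1$.

(b) Let $B_j=\mathrm{diag}(0,\dots,0,\beta_j,\dots,\beta_d)$ and $J=W^{-1}B_jW^{-\top}$. Since $M\preceq yH^{-1}$, we have $1+S_j\le1+y\,\mathrm{Tr}J\le\det(I+yJ)$.

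Let $g$ be an independent standard Gaussian vector. The vector $(W^{-\top}g,1)$ spans the kernel of $[W^\top,-g]$, which is a uniformly random line in $\mathbb R^{d+1}$. Hence $W^{-\top}g$ has the law of $z/z_0$, where $(z,z_0)$ is standard Gaussian in $\mathbb R^{d+1}$. Using $\mathbb Ee^{-a^2/(2z_0^2)}=e^{-|a|}$, we obtain
$$\mathbb E(1+S_j)^{-1/2}\ge\mathbb E\det(I+yJ)^{-1/2}=\mathbb Ee^{-yg^\top Jg/2}=\mathbb Ee^{-\sqrt{yz^\top B_jz}}\ge1-\sqrt{yT_j}.$$
Since $\min(x,2)\le5(1-(1+x)^{-1/2})$ for $x\ge0$, it follows that $\mathbb E\min(S_j,2)\le5\sqrt{yT_j}$. By (a) and Cauchy–Schwarz, $\mathbb E(S_j-2)_+\le\sqrt{yT_j}$. Add the two bounds.

(c) The function $\phi(\beta)=\mathbb E\log\det(WW^\top+y\,\mathrm{diag}\,\beta)$ is concave and symmetric on the positive orthant. Its partial derivatives are $\partial_i\phi=h_i/\beta_i$. For a differentiable symmetric concave function, $\beta_j\ge\beta_i$ implies $\partial_j\phi\le\partial_i\phi$. Therefore $T_jh_j/\beta_j\le\sum_{i\ge j}h_i$, and (b) applies.

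(d) By (5), $1-h_j\le\mathbb E\,\mathrm{Tr}L_j/(y\beta_j)\le(1+\mathbb ES_1)/(y\beta_j)$. Apply (b). ∎

The next lemma is the source of the $\ell^r$ norm in Theorem 4.

**Lemma 9** *Suppose $\alpha<1/2$.*

*(a) The eigenvalues $f_j$ of $\mathbb EH^{-\alpha}$ satisfy $\big(\sum_jf_j^{1/(2\alpha)}\big)^{2\alpha}\le CT^\alpha$.*

*(b) For every unit vector $u$, $\mathbb E\,u^\top H^\alpha u\le CT^\alpha(u^\top\Gamma u)^{2\alpha}$.*

**Proof** With $c_\alpha=\sin(\pi\alpha)/\pi$,
$$H^{-\alpha}=c_\alpha\int_0^\infty M\,y^{-\alpha-1}dy,\qquad H^\alpha=c_\alpha\int_0^\infty(I-M)\,y^{\alpha-1}dy.$$

(a) The matrix $\mathbb EH^{-\alpha}$ is diagonal. By Lemma 8(c), its entries satisfy
$$f_j\le c_\alpha\int_0^\infty\min\Big(1,6\beta_j\sqrt{y/T_j}\Big)y^{-\alpha-1}dy=C\big(\beta_j/\sqrt{T_j}\big)^{2\alpha}.$$
The integral converges at zero because $\alpha<1/2$. Finally, with $T_{d+1}=0$,
$$\sum_j\beta_j/\sqrt{T_j}\le2\sum_j\big(\sqrt{T_j}-\sqrt{T_{j+1}}\big)=2\sqrt T.$$

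(b) Lemma 8(d) says that $I-\mathbb EM\preceq(1+6\sqrt{yT})\,\Gamma/y$. With $\gamma=u^\top\Gamma u$, this gives
$$u^\top(I-\mathbb EM)u\le\min(1,\gamma/y)+\min\big(1,6\gamma\sqrt{T/y}\big).$$
Integrating against $y^{\alpha-1}$ gives at most $C\gamma^\alpha+C(\gamma^2T)^\alpha$. The second integral converges at infinity because $\alpha<1/2$. The first term is absorbed by the second, since $\gamma T\ge1$. ∎

For individual eigenvalues we need the quantities
$$V_m=\begin{cases}d^{1-2\alpha},&\alpha<1/2,\\ \log(ed/m),&\alpha=1/2,\\ m^{1-2\alpha},&\alpha>1/2.\end{cases}$$
They satisfy $\sum_{i=m}^di^{-2\alpha}\le CV_m$ and $V_{\lceil m/2\rceil}\le CV_m$.

**Lemma 10** *(a) For $1\le m\le d$,*
$$\eta_m^{-\alpha}\lesssim m^{-2\alpha}T_{\lceil m/2\rceil}^\alpha,\qquad\sum_{i\ge m}\eta_i^{-\alpha}\lesssim V_mT_{\lceil m/2\rceil}^\alpha.$$
*(b) If $2m-1\le d$, then $\mathbb E\log(1/\eta_m)\ge\log(T_{2m-1}/m^2)-C$.*

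**Proof** (a) Let $j=\lceil m/2\rceil$ and $n=m-j+1\ge m/2$. A sum of diagonal entries of $M$ is at least the sum of equally many of its smallest eigenvalues. Thus $S_j\ge\sum_{i\ge j}y/(y+\eta_i)$, and $\eta_m\le y$ implies $S_j\ge n/2$.

Lemma 8(b) now gives $\Pr(\eta_m\le y)\le12\sqrt{yT_j}/n$. If $m\ge8$, then $n\ge5$, and Lemma 8(a) gives $\Pr(\eta_m\le y)\le20yT_j/n^2$. So $\zeta_m=(m^2/(\eta_mT_j))^\alpha$ satisfies
$$\Pr(\zeta_m\ge x)\le24x^{-1/(2\alpha)}\ \text{ for all }m,\qquad\Pr(\zeta_m\ge x)\le80x^{-1/\alpha}\ \text{ for }m\ge8.$$
Hence $\mathbb E\log(1+\zeta_m)\le C$ for all $m$, which is the first claim, and $\mathbb E\zeta_m\le C$ for $m\ge8$.

Since $T_j$ decreases in $j$,
$$\frac{\sum_{i\ge m}\eta_i^{-\alpha}}{V_mT^\alpha_{\lceil m/2\rceil}}\le\sum_{i\ge m}\frac{i^{-2\alpha}}{V_m}\,\zeta_i.$$
The coefficients on the right sum to at most $C$, so the terms with $i\ge8$ have bounded total mean. At most seven terms remain, and subadditivity of $\log(1+x)$ gives the second claim.

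(b) We use two published estimates.

- The $m$-th smallest singular value $s$ of $W$ satisfies $\Pr(s>Cxm/\sqrt d)\le e^{-cxm}$ for $x>1$ (Wei, 2017, Theorem 1.6). Thus $\mathbb E\log s^2\le\log(m^2/d)+C$.
- An $(m+l)\times m$ standard Gaussian matrix with $m,l\ge2$ satisfies $\mathbb E\,\sigma_{\min}^{-1}\le e\sqrt{m+l}/l$ (Halko et al., 2011, Proposition 10.2). Thus a $(2m-1)\times m$ one satisfies $\mathbb E\log\sigma_{\min}^2\ge\log m-C$. For $m\le2$, this holds because the expectation is finite.

We have $(WW^\top)^{-1}\succeq s^{-2}\Pi$, where $\Pi$ projects onto the $m$ lowest eigenvectors of $WW^\top$. This projection has the law of $\Omega(\Omega^\top\Omega)^{-1}\Omega^\top\succeq\Omega\Omega^\top/\|\Omega\|^2$, with $\Omega$ a standard $d\times m$ Gaussian matrix. Since $1/\eta_m$ is the $m$-th largest eigenvalue of $B^{1/2}(WW^\top)^{-1}B^{1/2}$,
$$\mathbb E\log(1/\eta_m)\ge\mathbb E\log\lambda_{\min}(\Omega^\top B\Omega)-\mathbb E\log s^2-\mathbb E\log\|\Omega\|^2.$$
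The last two expectations sum to at most $\log m^2+C$.

Split $\Omega$ into consecutive blocks $\Omega_a$ of $n=2m-1$ rows, discarding any remainder. Then $\lambda_{\min}(\Omega^\top B\Omega)\ge\sum_a\beta_{na}\sigma_{\min}(\Omega_a)^2$. By concavity of the logarithm, the expected logarithm of this sum is at least $\log(m\sum_a\beta_{na})-C$. Finally, $n\sum_a\beta_{na}\ge T_n$ because the $\beta_i$ decrease. ∎

### A.4. Proof of Theorem 4

Let $K\sim\pi_\Lambda$ and let $W$ be independent of $K$. Put
$$\Gamma=\Lambda K\Lambda,\qquad H=\Gamma^{1/2}WW^\top\Gamma^{1/2},\qquad K'=H^\alpha.$$
Then $K'$ has the same law as $K$. Primes mark quantities built from $K'$. We apply Section A.3 conditionally on $K$, and matrix entries now refer to the basis in which $\Lambda$ is diagonal. All logarithms below are integrable, since $\mathbb E\|\log K\|<\infty$.

We use three elementary facts.

- **(F1)** If $\xi\lesssim a$ and $\mathbb E\log\xi\ge\log a-C$, then $\xi\approx a$. This follows from $|x|=2x_+-x$.
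- **(F2)** $\mathbb E\log\sum_i\xi_i\ge\log\sum_ie^{\mathbb E\log\xi_i}$, by convexity of log-sum-exp.
- **(F3)** If $\xi$ and $\xi'$ have the same law and $\xi'/\xi^\alpha\lesssim a$, then $\xi\lesssim a^{1+t}$. To see this, take expectations in
$$\log_+\frac{\xi'}{a^{1+t}}\le\log_+\frac{\xi'}{a\xi^\alpha}+\alpha\log_+\frac\xi{a^{1+t}}.$$

**Step 1: the largest singular value.** Since $\|\Lambda\|=1$, we have $\|K'\|/\|K\|^\alpha\le\|W\|^{2\alpha}\lesssim d^\alpha$. By (F3), $\|K\|\lesssim d^t$.

Conversely, $K'_{11}\ge\|H\|^{\alpha-1}H_{11}$, and $H_{11}/K_{11}$ has the $\chi^2_d$ law because $\lambda_1=1$. Take expected logarithms and cancel $\mathbb E\log K'_{11}=\mathbb E\log K_{11}$. This gives
$$(1-\alpha)\mathbb E\log\|H\|\ge\mathbb E\log\chi_d^2\ge\log d-C.$$
As $\|K'\|=\|H\|^\alpha$, (F1) shows that for every $\alpha\in(0,1)$,
$$\sigma_1^2=\|K\|\approx d^t.\tag{6}$$

For the remaining steps, let $q=1/(1-2\alpha)=r/2$ if $\alpha<1/2$, and $q=\infty$ if $\alpha>1/2$. Let $\rho$ be the $\ell^q$ norm of $(\lambda_i^{-2})_{i\le d}$. We claim that
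$$1/\eta_1\approx\rho^{1+t}.\tag{7}$$
Since $\sigma_d^2$ has the law of $\eta_1^\alpha$, (6) and (7) give $\kappa^2\approx(d\rho)^t$, which is (2).

**Step 2: the upper bound in (7).** We have $T'=\mathrm{Tr}(\Lambda^{-2}H^{-\alpha})$.

If $\alpha<1/2$, the exponents $q$ and $1/(2\alpha)$ are conjugate. Hölder's inequality for Schatten norms and Lemma 9(a) give $\mathbb E[T'\mid K]\le C\rho T^\alpha$.

If $\alpha>1/2$, then $T'\le\rho\,\mathrm{Tr}H^{-\alpha}$, and Lemma 10(a) applies with $V_1=1$.

In both cases $T'/T^\alpha\lesssim\rho$, so $T\lesssim\rho^{1+t}$ by (F3). Lemma 10(a) with $m=1$ then gives $1/\eta_1\lesssim\rho^{1+t}$.

**Step 3: the lower bound for $\alpha>1/2$.** From $H^{-\alpha}\succeq\eta_1^{1-\alpha}H^{-1}$ we get
$$(K'^{-1})_{dd}\ge\eta_1^{1-\alpha}(H^{-1})_{dd}.$$
By rotation invariance of $W$, the ratio $(\Gamma^{-1})_{dd}/(H^{-1})_{dd}$ has the $\chi_1^2$ law. Also $(\Gamma^{-1})_{dd}=\rho(K^{-1})_{dd}$. Taking expected logarithms and cancelling as in Step 1,
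$$(1-\alpha)\mathbb E\log(1/\eta_1)\ge\log\rho-C.$$

**Step 4: the lower bound for $\alpha<1/2$.** Let $\tau=\mathbb E\log T$. By Lemma 9(b), for every $i$,
$$\mathbb E[\Gamma'_{ii}\mid K]\le C\lambda_i^2\,T^\alpha\,\Gamma_{ii}^{2\alpha}.$$
Jensen's inequality and stationarity give
$$(1-2\alpha)\,\mathbb E\log\Gamma_{ii}\le\log\lambda_i^2+\alpha\tau+C.$$
Now $T=\sum_i(\Gamma^{-1})_{ii}\ge\sum_i1/\Gamma_{ii}$. By (F2),
$$\tau\ge\log\sum_i|\lambda_i|^{-2q}-q\alpha\tau-C=q\log\rho-q\alpha\tau-C.$$
Since $1/q+\alpha=1-\alpha$, this means $\tau\ge(1+t)\log\rho-C$. Lemma 10(b) with $m=1$ gives $\mathbb E\log(1/\eta_1)\ge\tau-C$.

In both cases $\mathbb E\log(1/\eta_1)\ge(1+t)\log\rho-C$. Together with Step 2 and (F1), this proves (7). ∎

### A.5. Proofs of Theorem 5 and Corollary 6

**Step 1: removing the graph.** Starting from $I_d$ and using the same weights, run
$$Y_{k+1}=\Phi(\Lambda Y_kW^{(k)}),\qquad Z_{k+1}=\Phi(Z_kW^{(k)}).$$
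We have $\lambda_d^2I\preceq\Lambda^2\preceq I$ and $\alpha(1+t)=t$. Induction and Löwner–Heinz give
$$|\lambda_d|^{2t}Z_k^\top Z_k\preceq Y_k^\top Y_k\preceq Z_k^\top Z_k.$$
So the values of $\log(\sigma_j/\sigma_1)$ for $Y_k$ and $Z_k$ differ by at most $t\log(1/|\lambda_d|)$. By Section A.2, $Y_kY_k^\top$ and $Z_kZ_k^\top$ converge in law to $\pi_\Lambda$ and $\pi_I$. Any subsequential limit of their joint law is a coupling with the same property.

It therefore suffices to treat $\Lambda=I$, for which (6) holds with the same proof. In the notation of Section A.4, we then have $\beta_m=\sigma_{d+1-m}^{-2}$ and $\beta_m'=\eta_m^{-\alpha}$. Put $b_m=m^{-2\alpha}V_m^t$. Since $(b_d/b_m)^{1/2}=\psi(m/d)$, it is enough to prove $\beta_m\approx b_m$.

**Step 2: the upper bound.** Let $a_m=\mathbb E\log_+(T_m/V_m^{1+t})$, which is finite. The second bound of Lemma 10(a), stationarity and $V_{\lceil m/2\rceil}\le CV_m$ give
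$$a_m\le C+\alpha\,a_{\lceil m/2\rceil}.$$
Hence $\max_ma_m\le C$. The first bound of Lemma 10(a) now gives $\beta_m\lesssim b_m$.

**Step 3: the lower bound.** We first note that
$$\sum_{i=2m}^db_i\ge cV_m^{1+t}\qquad\text{for }m\le d/4.\tag{8}$$
For $\alpha<1/2$, the terms with $i\ge d/2$ contribute at least $cd^{1-t}=cV_m^{1+t}$. For $\alpha>1/2$, we have $b_i=i^{-t}$, and the terms with $i\le4m$ contribute at least $cm^{1-t}=cV_m^{1+t}$. For $\alpha=1/2$, the sum is at least $\int_{2m}^dx^{-1}\log(ed/x)\,dx\ge c\log^2(ed/m)$.

Let $g_m=e^{\mathbb E\log\beta_m}$, and let $m$ attain $\nu=\min_ig_i/b_i$. If $m>d/4$, then (6) gives $g_m\ge g_d\ge cd^{-t}\ge cb_m$, so $\nu\ge c$. If $m\le d/4$, then Lemma 10(b), (F2) and (8) give
$$\nu b_m=g_m\ge c\Big(m^{-2}\sum_{i\ge2m}g_i\Big)^\alpha\ge c\,\nu^\alpha m^{-2\alpha}V_m^t=c\,\nu^\alpha b_m.$$
Again $\nu\ge c$. By (F1), $\beta_i\approx b_i$ for every $i$, which proves Theorem 5.

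**Step 4: the corollary.** The entropy of a distribution is at least minus the logarithm of its largest mass. Hence $\mathrm{Erank}\ge\sum_i\sigma_i/\sigma_1\ge j\sigma_j/\sigma_1$. Taking $j=\lceil d/2\rceil$ and applying Theorem 5 gives the first claim.

For $P=D^{-1/2}AD^{-1/2}$, the self-loops give
$$N/\bar D\le\sum_i1/D_{ii}=\mathrm{Tr}\,P\le d+N|\lambda_d|.$$
So $|\lambda_d|\ge1/(2\bar D)$. The remaining claims follow from $\mathrm{Erank}\le d$ and Theorem 5 with $m=1$. ∎

### A.6. Proof of Theorem 7

By orthogonal equivariance, we may assume that $\hat X$ is $\mathrm{diag}(s_1,\dots,s_d)$ with zero rows appended. We study the quadratic form
$$\mathcal Q(G)=\langle\nabla,\tilde\nabla\rangle=\langle G,\mathrm D\Phi[G\Sigma^p]\rangle.$$
Let $\delta_{ij}=(s_i^{2p}-s_j^{2p})/(s_i^2-s_j^2)$, with $\delta_{ij}=ps_i^{2p-2}$ when $s_i=s_j$. The Daleckii–Krein formula (Bhatia, 1997, Chapter V) says that the derivative of $\Sigma\mapsto\Sigma^p$ is entrywise multiplication by $\delta$. Hence, for $i,j\le d$,
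$$\mathrm D\Phi[Y]_{ij}=s_j^{2p}Y_{ij}+s_i\delta_{ij}(s_iY_{ij}+s_jY_{ji}),$$
while $\mathrm D\Phi[Y]_{ij}=s_j^{2p}Y_{ij}$ for $i>d$.

So $\mathcal Q$ is a sum of forms in disjoint sets of variables. An entry with $i>d$ contributes $s_j^{4p}G_{ij}^2$. A diagonal entry contributes $\alpha s_i^{4p}G_{ii}^2$. A pair $i<j\le d$ contributes
$$a\big(s_j^{2p}G_{ij}^2+s_i^{2p}G_{ji}^2\big)-b\big(s_i^{2p}+s_j^{2p}\big)G_{ij}G_{ji},\tag{9}$$
where
$$a=\frac{s_i^{2p+2}-s_j^{2p+2}}{s_i^2-s_j^2},\qquad b=-s_is_j\delta_{ij}.$$
By homogeneity, the signature of (9) is the same as for $s_i=e^{\theta/2}$ and $s_j=e^{-\theta/2}$, where $\theta=|\log(s_i/s_j)|$. In that case
$$a=\frac{\sinh((1+p)\theta)}{\sinh\theta},\qquad b=\frac{\sinh(|p|\theta)}{\sinh\theta},$$
with limits taken at $\theta=0$. The form (9) is positive semidefinite exactly when $a\ge b\cosh(p\theta)$, that is, when
$$\omega(\theta):=\frac{\sinh(2|p|\theta)}{\sinh((1+p)\theta)}\le2.$$
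It is positive definite when the inequality is strict.

If $p\ge-1/3$, then $2|p|\le1+p$, so $\omega\le1$. This proves (a).

If $p<-1/3$, then $2|p|>1+p$. Since $x\coth x$ is increasing, $\omega$ increases strictly from $2|p|/(1+p)\le2$ to infinity. Thus all the forms (9) are positive semidefinite exactly when $\log\kappa(\hat X)\le\theta_*$.

Finally, suppose $\mathcal Q(G)<0$. Put $Y=G\Sigma^p$ and $F=\mathrm D\Phi[Y]$, so that $\langle G,F\rangle<0$. On the space of $N\times d$ matrices, define
$$\mathcal H=\frac{G\otimes G}{-\langle G,F\rangle}+\Pi_{F^\perp},$$
where $\Pi_{F^\perp}$ projects onto the orthogonal complement of $F$. This operator is positive definite, and $\mathcal HF=-G$. Take the quadratic loss with Hessian $\mathcal H$ and minimizer $\Phi(\hat X)$. Its gradientless flow is
$$\dot Z=-\mathcal H\big[\Phi(Z)-\Phi(\hat X)\big]\,(Z^\top Z)^p.$$
The linearization at $\hat X$ maps $Y$ to $-(\mathcal HF)\Sigma^p=Y$. It therefore has the eigenvalue $+1$, which completes the proof of (b). ∎
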